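# Sharp Steering Bounds for Static Feedback Parking of the Kinematic Bicycle in Polar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth static feedback can park the kinematic bicycle from every polar state, but the known steering estimate is quintic in the range-normalized initial state. We determine how much steering is needed. Throughout, the polar angles are real-valued, feedback is static and locally Lipschitz, and convergence is uniform on compact sets of initial states. For every $\eta>0$ we give an explicit smooth law whose curvature never exceeds $(4+\eta)/\rho_0$, where $\rho_0$ is the initial distance to the target, whatever the initial angles and speed. The law is globally asymptotically stabilizing in the polar coordinates themselves, with exponential decay. No globally parking law satisfies such a curvature bound with a constant below $4$. For a car with minimum turning radius $R$, and laws with no equilibrium away from the target, we also find the infimal radius beyond which every state can be parked. It is $4R$ for laws that drive straight when aligned with the target, and $2R$ in general.

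## I. Introduction

This note finds the least steering with which static feedback can park a car from every polar state. For wheelbase $L$ and initial range $\rho_0$, the best constant $B$ in the bound $|\tan\phi(t)|\le BL/\rho_0$ on the wheel angle is, as an infimum, exactly $4$.

Polar coordinates have long been used to avoid Brockett's obstruction [2], [3]. Todorovski, Kim, Astolfi and Krstić [1] extended their use to the bicycle with acceleration and steering angle as inputs. Their backstepping law is exponentially stabilizing in a range-normalized state $\Theta$, which contains the angles and the speed divided by the range. The polar state is treated as an output, and its estimate can diverge as $\rho_0\to0$ even for bounded initial polar states. Their steering estimate is a multiple of $(1+|\Theta_0|^4)|\Theta_0|$. The tractor-trailer extension [7] likewise enforces no prescribed input bound.

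Other designs address steering effort in different senses. The forward-driving laws in [4], [5] set the curvature to a function of the polar angles divided by the range, a form that we adopt. The design in [6] limits the turning rate by lowering the speed, which leaves the curvature unchanged. The vector fields in [8], [9] respect a curvature limit by converging to a circle through the target, and give almost global results. To our knowledge, no earlier work identifies the best steering constant for global parking, or the range from which all states can be parked under a steering limit.

Our lower bounds draw on the topology of curves of bounded curvature. Dubins [10] showed that a straight segment can be deformed into a curve containing a figure eight, with fixed end poses, only if it is at least four turning radii long. Saldanha and Zühlke [11] classified the components of such curve spaces by the range of the heading, and we borrow that invariant. With free end headings, the corresponding distance is two turning radii [12]. These results concern deformations of individual curves. We show that the same distances obstruct feedback, and we construct smooth feedback laws that approach both.

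Theorem 1 gives the law with constant arbitrarily close to $4$, together with a stability estimate in the polar state alone. Theorem 2 and Corollary 1 give the matching lower bound. Theorem 3 treats a fixed steering limit, for laws with no equilibrium away from the target. There, requiring an aligned car to drive straight doubles the radius that must be excluded.

## II. Polar Bicycle Model and Parking Feedback

Let $p=x+iy$ be the position, $\theta$ the heading, $v$ the speed, and $\kappa=\tan\phi/L$ the curvature. The model is
$$\dot p=ve^{i\theta},\qquad \dot\theta=v\kappa,\qquad \dot v=a.$$
With $p=-\rho e^{i\delta}$ and $\gamma=\delta-\theta$, it becomes
$$\dot\rho=-v\cos\gamma,\quad \dot\delta=\frac v\rho\sin\gamma,\quad \dot\gamma=\frac v\rho\sin\gamma-v\kappa,\quad \dot v=a. \tag{1}$$
As in [1], the state $Y=(\rho,\delta,\gamma,v)$ lies in $\mathcal S=(0,\infty)\times\mathbb R^3$, so the angles are not reduced modulo $2\pi$. We write $|Y|=\rho+|\delta|+|\gamma|+|v|$ and call $(\rho,\delta,\gamma)$ the pose.

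A *feedback* is a locally Lipschitz map $(\kappa,a):\mathcal S\to\mathbb R^2$. We use three properties.

- It *parks from* $D\subset\mathcal S$ if solutions starting in $D$ exist in $\mathcal S$ for all $t\ge0$, and $|Y(t)|\to0$ uniformly on compact subsets of $D$.
- It is *non-stalling* if $a(\rho,\delta,\gamma,0)\ne0$ at every pose. Equivalently, the closed loop has no equilibrium in $\mathcal S$. A feedback that parks from $\mathcal S$ is automatically non-stalling.
- It is *straight when aligned* if $\kappa(\rho,0,0,v)=0$. This holds for every steering law that is odd in $(\delta,\gamma)$.

The law of [1] parks from $\mathcal S$ and is straight when aligned. Peak steering from range $r$ is measured by
$$P(r)=\sup\{|\kappa(Y(t))|:\ t\ge0,\ \rho_0=r\}.$$

**Lemma 1.** *If a non-stalling feedback parks from $\{\rho=r\}$, then $v_0\ge0$ implies $v(t)>0$ for all $t>0$.*

*Proof.* By connectedness, $a$ has constant sign on $\{v=0\}$. If that sign were negative, a solution starting at rest at range $r$ would keep $v\le0$. Since $\gamma\to0$, eventually $\dot\rho\ge0$, which contradicts $\rho\to0$. Hence $a>0$ on $\{v=0\}$. ∎

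## III. Steering Through Circular Arcs and a Boundary Layer

The design has two steps. A speed-independent steering law first assigns a path to every pose. The acceleration then determines the motion along that path. Differential inequalities for locally Lipschitz functions are understood almost everywhere.

### A. The steering law

One maneuver motivates the law. Suppose that $\delta_0$ is large and $\gamma_0=\pi/2$, so the car is circling the target in the wrong sense. A semicircle of diameter $\rho_0/2$ reverses that sense. The car then circles at range $\rho_0/2$ until $\delta=\pi/2$, and a second semicircle of the same diameter ends at the target. Both semicircles have curvature $4/\rho_0$.

Fix $0<\varepsilon\le1/10$ and put $k=1+\varepsilon$. Let $\sigma$ be smooth, odd, and concave on $[0,\infty)$, with slope $k$ at zero and $\sigma=1$ on $[1,\infty)$. Mollifying $\max(-1,\min(ks,1))$ gives such a function. Concavity yields
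$$\min(s,1)\le\sigma(s)\le\min(ks,1),\qquad s\ge0.$$
Define
$$\alpha(\delta)=\frac\pi2\,\sigma\!\Big(\frac{2\delta}{\pi}\Big),\qquad b=\frac{d\alpha}{d\delta}\in[0,k],\qquad z=\gamma+\alpha(\delta),\qquad m=\sigma(z/\varepsilon^2).$$
The variable $z$ modifies the backstepping variable $\gamma+\arctan(k_2\delta)$ of [1]. With $G=\sqrt{8+\sin^2\gamma}$, the steering law is
$$\kappa=\frac u\rho,\qquad u=\sin\gamma+Gm+(1-m^2)\,b\sin\gamma. \tag{2}$$

### B. Geometry of the paths

Under (2), for either sign of $v$, the pose moves along a solution of
$$\rho'=-\rho\cos\gamma,\qquad \delta'=\sin\gamma,\qquad \gamma'=-Gm-(1-m^2)\,b\sin\gamma. \tag{3}$$
Here the prime denotes $d/d\tau$, with $d\tau=(v/\rho)\,dt$. We call solutions of (3) *paths*.

Since $2k\le\sqrt8\le G\le3$, we have $|\gamma'|\le3$. Thus paths exist for all $\tau\in\mathbb R$. Also $z'=-Gm+m^2b\sin\gamma$, so $z$ keeps its sign and
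$$|z|'\le-|m|\le-\min(1,|z|/\varepsilon^2). \tag{4}$$
Put $g(\gamma)=G+\sin\gamma$. Then $2\le g\le4$ and $d\ln g/d\gamma=\cos\gamma/G$.

**Lemma 2.** *Let $Q_0=g(\gamma_0)/\rho_0$ if $z_0\ge0$, and $Q_0=g(-\gamma_0)/\rho_0$ otherwise. For all $\tau\ge0$,*
$$|\kappa|\le(1+5\varepsilon)Q_0,\qquad \rho\le\frac{4e^{\varepsilon^4}}{Q_0},\qquad \min(1,|\delta|+|z|)\le Q_0\rho. \tag{5}$$

*Proof.* By symmetry assume $z\ge0$. The function $Q=g(\gamma)/\rho$ satisfies
$$(\ln Q)'=\cos\gamma\,(1+\gamma'/G).$$
While $z\ge\varepsilon^2$, we have $m=1$ and $\gamma'=-G$. Hence $\kappa=Q=Q_0$ and $2\le Q_0\rho\le4$, so (5) holds on this circular arc. By (4), the arc ends at a finite parameter.

Restart $\tau$ at the end of the arc, which may be empty. Then $2\le Q_0\rho(0)\le4$ and
$$z\le\varepsilon^2e^{-\tau/\varepsilon^2},\qquad m\le ke^{-\tau/\varepsilon^2},\qquad \frac1\rho\le\frac{Q_0}2e^\tau. \tag{6}$$
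Since $|\alpha|\le\pi/2$, we have $\cos\gamma=\cos(\alpha-z)\ge-z$. Thus $(\ln\rho)'\le z$, and integration proves the second bound in (5).

Next put $\hat\delta=\min(|\delta|,\pi/2)$ and $W=\sin\hat\delta/\rho$. We have $\hat\delta\le|\alpha|\le\min(k\hat\delta,\pi/2)$. For $\delta\neq0$, it follows that
$$\rho W'=\sin\big(\hat\delta-|\alpha|+z\operatorname{sgn}\delta\big)\le z.$$
Integrating with (6) gives
$$W\le(\tfrac12+\varepsilon^4)Q_0,\qquad z/\rho\le\tfrac12\varepsilon^2Q_0. \tag{7}$$
The third bound follows, because $\min(1,|\delta|+z)\le\frac\pi2\sin\hat\delta+z$.

It remains to bound $\kappa$. From $(1-m^2)b\le2k(1-m)\le G(1-m)$ we obtain $-(1+k)\le u\le g$. Hence $|u|\le(1+\varepsilon)g$. Since $|(\ln Q)'|\le3$, for $0\le\tau\le\varepsilon$ we get
$$|\kappa|\le(1+\varepsilon)e^{3\varepsilon}Q_0\le(1+5\varepsilon)Q_0.$$
For $\tau\ge\varepsilon$, use $\sin|\alpha|\le k\sin(|\alpha|/k)\le k\sin\hat\delta$. With (6) and (7), this gives
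$$|\kappa|\le(1+k)\Big(kW+\frac z\rho\Big)+\frac{3m}\rho
\le\Big[(1+k)\Big(\frac k2+k\varepsilon^4+\frac{\varepsilon^2}2\Big)+\frac{3k}2e^{\varepsilon-1/\varepsilon}\Big]Q_0.$$
The bracket is at most $1+2\varepsilon$. ∎

Apply Lemma 2 from the earlier of any two parameters $\tau_1,\tau_2\in\mathbb R$. The factors $Q_0$ cancel, leaving
$$|\kappa(\tau_1)|\,\rho(\tau_2)\le4+21\varepsilon. \tag{8}$$
Because $2\le Q_0\rho_0\le4$, the lemma also gives, for $\tau_1\le\tau_2$,
$$\tfrac14\min\big(1,|\delta(\tau_2)|+|z(\tau_2)|\big)\le\frac{\rho(\tau_2)}{\rho(\tau_1)}\le3. \tag{9}$$

### C. Speed along the paths

Let
$$H=\sqrt{1+\delta^2+\gamma^2},\qquad J=H'=\frac{\delta\sin\gamma+\gamma(\sin\gamma-u)}H,\qquad w=\frac v{\rho H}.$$
For a gain $k_1>0$, choose
$$a=-\rho H(w-k_1)(1+w^2)+vw\,(J-H\cos\gamma). \tag{10}$$
Then $\dot w=-(w-k_1)(1+w^2)$, so $w$ tends monotonically to $k_1$.

Reparametrize each path by $d\nu=d\tau/H$. Since $H$ grows linearly in the angles, $\nu$ also ranges over $\mathbb R$. In closed loop $\dot\nu=w$, and therefore
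$$\nu(t)=k_1t+\arctan w_0-\arctan w(t)\ge k_1t-\pi. \tag{11}$$
Thus an initial reverse speed, however large, never takes the car beyond $\nu=-\pi$.

**Lemma 3.** *Let $U=|\delta|+3|z|$. There are $c,C>0$, depending only on $\varepsilon$, such that along every path and for all $\nu\ge-\pi$,*
$$U\le CU_0e^{-c\nu},\qquad \rho H\le C\rho_0H_0e^{-c\nu},\qquad |\kappa|\le C\frac{U_0}{\rho_0}e^{-c\nu}. \tag{12}$$

*Proof.* We allow $C$ to increase from line to line. The function $U$ is comparable to $|\delta|+|\gamma|$, and $H$ is comparable to $1+U$. Also $|u|\le CU$.

From (4) and $|\delta|'\le-\sin|\alpha|+\min(2,|z|)$, we obtain
$$U'\le-\sin|\alpha|-\min(1,|z|/\varepsilon^2). \tag{13}$$
The right side is at most a negative constant times $\min(1,U)$. Multiplying by $H$ gives $dU/d\nu\le-cU$ for some $0<c\le\varepsilon/2$.

Since $\alpha$ has slope $1+\varepsilon$ at zero, (13) also provides $U_*\in(0,1)$ such that
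$$U\le U_*\quad\Longrightarrow\quad U'\le-(1+\varepsilon/2)U\ \text{ and }\ \cos\gamma\ge\tfrac12.$$
In this forward-invariant region, both $\rho$ and $U/\rho$ decay in $\nu$ at rate at least $c$.

Let $\nu_*\ge0$ be the first parameter at which $U\le U_*$. Then $e^{c\nu_*}\le\max(1,U_0/U_*)\le CH_0$. By (9), for $\nu\ge0$,
$$\rho\le3\rho_0e^{-c\max(\nu-\nu_*,0)}\le C\rho_0H_0e^{-c\nu},\qquad \rho U\le3\rho_0U_0e^{-c\nu}.$$
These give the second estimate.

On $[0,\nu_*]$, (9) gives $\rho\ge U_*\rho_0/12$. Hence $U/\rho\le C(U_0/\rho_0)e^{-c\nu}$ there. The decay of $U/\rho$ extends this bound past $\nu_*$, which gives the third estimate for $\nu\ge0$.

To include $\nu\in[-\pi,0]$, we compare the poses at $-\pi$ and $0$. Since $|\delta'|+|\gamma'|\le C\min(1,U)$, Gronwall's inequality gives $U\le CU_0$ and $H\le CH_0$ on this interval. By (9), $\rho(-\pi)\ge\rho_0/3$. If $U_0\le3$, then $H\le C$ on the interval, so $\rho(-\pi)\le C\rho_0$. If $U_0>3$, then (9) gives $\rho(-\pi)\le4\rho_0$. Applying the estimates already proved from $\nu=-\pi$ completes the proof. ∎

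## IV. Sharp Bounds With and Without a Steering Limit

### A. Global stability with steering constant close to four

**Theorem 1.** *Consider (1) under the smooth feedback (2), (10). Every solution exists in $\mathcal S$ for all $t\ge0$ and satisfies*
$$|\kappa(t)|\le\frac{4+21\varepsilon}{\rho_0}. \tag{14}$$
*Moreover, with $\lambda=ck_1$ and a constant $K$ depending only on $\varepsilon$ and $k_1$,*
$$|Y(t)|\le K(1+\rho_0)\,|Y_0|\,e^{-\lambda t}, \tag{15}$$
$$|\kappa(t)|\le K\frac{|\delta_0|+|\gamma_0|}{\rho_0}e^{-\lambda t},\qquad |a(t)|\le K\Big(\rho_0H_0^2+\frac{|v_0|^3}{\rho_0^2}\Big)e^{-\lambda t}. \tag{16}$$

*Proof.* The function $w(t)$ exists for all $t\ge0$ and satisfies $|w|\le\max(k_1,|w_0|)$. The pose is the point of the initial path with parameter (11), and $v=w\rho H$. This proves forward completeness in $\mathcal S$, and (8) gives (14).

By (11) and (12),
$$|v(t)|\le Ce^{c\pi}(k_1\rho_0H_0+|v_0|)e^{-\lambda t}.$$
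Together with (12) and $H_0\le1+|\delta_0|+|\gamma_0|$, this proves (15) and the first bound in (16).

Finally, $|J|\le4$, so (10) bounds $|a|$ by a constant times $\rho H^2(1+|w|^3)$. Now use (12), $H\le CH_0$, and $|w_0|=|v_0|/(\rho_0H_0)$. ∎

**Remark 1.** Estimate (15) is a global $\mathcal{KL}$ bound in the polar state, and $k_1$ can set any decay rate. In [1, Remark 2], output stability is described as the best possible outcome because the polar state does not bound the normalized state. Theorem 1 shows that a different static law does not have this limitation.

The factor $1+\rho_0$ in (15) has the least growth compatible with (14).

**Proposition 1.** *Suppose that all solutions under a feedback satisfy $|\kappa(t)|\le B/\rho_0$ and $|Y(t)|\le K(\rho_0)|Y_0|e^{-\lambda t}$, with $\lambda>0$. Then $K(\rho_0)\ge\lambda\rho_0/B$.*

*Proof.* Start at $(\rho_0,0,\gamma_0,0)$. Since $\theta_0=-\gamma_0$ and $\theta\to0$,
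$$|\gamma_0|\le\int_0^\infty|v\kappa|\,dt\le\frac{BK(\rho_0)}{\lambda\rho_0}(\rho_0+|\gamma_0|).$$
Divide by $|\gamma_0|$ and let $\gamma_0\to\infty$. ∎

### B. Lower bounds for every parking feedback

Call $\omega=\sup_{t\ge0}\theta-\inf_{t\ge0}\theta$ the *heading range* of a solution. This is the amplitude used in [11].

**Theorem 2.** *Let a non-stalling feedback park from $\{\rho=r\}$.*

*(i) Then $rP(r)\ge2$.*

*(ii) If some solution with $\rho_0=r$ and $v_0\ge0$ has heading range below $\pi$, then $rP(r)\ge4-|\theta_0|$, where $\theta_0$ is its initial heading.*

*Proof.* We may assume that $P=P(r)$ is finite. Solutions starting in the connected set $\Sigma=\{\rho=r,\ v\ge0\}$ move forward by Lemma 1. Continuous dependence and locally uniform convergence make both $\omega$ and $\Gamma=\sup_{t\ge0}|\gamma|$ continuous on $\Sigma$.

*(i)* Suppose that $rP<2$. Along (1),
$$\frac d{dt}(\rho\sin\gamma)=\kappa\rho\dot\rho.$$
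If a solution from $\Sigma$ has $|\gamma|\le\pi/2$ on $[t_1,\infty)$, then $\rho$ is nonincreasing there. Integration gives
$$|\sin\gamma(t_1)|\le\tfrac12P\rho(t_1). \tag{17}$$
It follows that $\Gamma\ne\pi/2$ on $\Sigma$. Otherwise $|\gamma|=\pi/2$ at some time when $\rho\le r$, contrary to (17).

Now take a solution from $\Sigma$ with $\gamma_0=\pi$, so that $\Gamma>\pi/2$. At the last time when $|\gamma|=\pi/2$, (17) gives $\rho>r$. The solution therefore crosses $\Sigma$ later, at a state with $\Gamma<\pi/2$. This contradicts the connectedness of $\Sigma$.

*(ii)* Keep the initial range, heading and speed of the given solution, and vary its position through the family
$$Y_0^\mu=(r,\ \mu,\ \mu-\theta_0,\ v_0),\qquad \mu\in\mathbb R.$$
For each member, let $\bar\theta$ be the midpoint of the interval swept by its heading. Since $p\to0$,
$$\int_0^\infty v\cos(\theta-\bar\theta)\,dt=r\cos(\mu-\bar\theta). \tag{18}$$
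At $\mu=\theta_0+\pi$ we must have $\omega\ge\pi$. Otherwise the integrand in (18) would be nonnegative and the right side negative. By continuity, some member has $\omega=\pi$.

For that member, $\cos(\theta-\bar\theta)\ge0$. The function $f=\sin(\theta-\bar\theta)$ extends continuously to $[0,\infty]$ and takes both values $\pm1$. Also $|f(\infty)-f(0)|\le|\theta_0|$. Its total variation is therefore at least $4-|\theta_0|$. By (18),
$$rP\ge\int_0^\infty Pv\cos(\theta-\bar\theta)\,dt\ge\int_0^\infty|\kappa|v\cos(\theta-\bar\theta)\,dt=\int_0^\infty|\dot f|\,dt\ge4-|\theta_0|. \tag{19}$$
This proves (ii). ∎

**Corollary 1.** *Every feedback that parks from $\mathcal S$ satisfies $\liminf_{r\to0}rP(r)\ge4$. Consequently, the infimum of $\sup_{r>0}rP(r)$ over these feedbacks equals $4$.*

*Proof.* Fix a solution with $v_0\ge0$. Both $\rho$ and $\theta$ tend to zero. Given $0<\eta<1$, the solution therefore passes through every sufficiently small range $r$ at a time after which $|\theta|\le\eta$. Theorem 2(ii), applied to this tail, gives $rP(r)\ge4-\eta$. The matching upper bound is (14). ∎

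**Remark 2.** Corollary 1 assumes no symmetry and no bound on the acceleration, and it allows the steering to depend on the speed. The proof does use continuity and locally uniform convergence from all states. It does not apply to discontinuous laws or to almost global designs such as [8], [9].

### C. Exact radii under a steering limit

A limit $|\phi|\le\phi_{\max}$ is equivalent to $|\kappa|\le1/R$, where $R=L/\tan\phi_{\max}$.

**Theorem 3.** *Consider non-stalling feedbacks with $|\kappa|\le1/R$ on $\mathcal S$.*

*(a) For every $r>4R$, a smooth one that is straight when aligned parks from $\{\rho>r\}$. For $r<4R$, none that is straight when aligned does so.*

*(b) For every $r>2R$, a smooth one parks from $\{\rho>r\}$. For $r<2R$, none does so.*

*Proof.* For the negative statements, apply Theorem 2 at a range between $r$ and the stated threshold. In case (a), the aligned solution starting at rest has $\theta\equiv0$, so part (ii) applies.

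For existence in (a), choose $\varepsilon$ with $(4+21\varepsilon)/r<1/R$. Compose (2) with a smooth odd saturation that is bounded by $1/R$ and is the identity up to $(4+21\varepsilon)/r$. Keep (10), which is positive at $v=0$. By (14), solutions from $\{\rho>r\}$ are unchanged.

For existence in (b), rescale so that $R=1$. We may assume $r<3$. Fix $2<r_1<r_2<r_3<r$. The car will circle the target, reverse its sense of circulation, and finish under (2). Its own speed will select among these stages. Below, $s$ denotes forward arc length.

*Step 1: circling.* Choose a smooth nondecreasing function $\kappa_c(\gamma)$ that equals $-1$ for $\gamma\le\pi/4$ and $1$ for $\gamma\ge\pi$. Require $\kappa_c(\pi/2)=1/r_1$, with positive slope there. We claim that forward motion under $\kappa_c$ from any range above $2$ avoids the origin and satisfies
$$(\rho,\gamma)\to(r_1,\pi/2),\qquad \delta\to+\infty.$$

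Until $\gamma$ enters $I=[\pi/4,\pi]$, the car follows a unit circle whose closed disc misses the origin. Each lap restores $\delta$ and shifts $\gamma=\delta-\theta$ by $2\pi$ toward $I$. Hence $\gamma$ reaches $I$. This interval is forward invariant, because $d\gamma/ds=\sin\gamma/\rho-\kappa_c$ points inward at both ends.

In $I$, the function $\ln\rho+5\min(\gamma,\pi/2)$ is nondecreasing whenever $\rho\le1/2$. For $\gamma>\pi/2$ this follows from $d\rho/ds\ge0$. For $\gamma<\pi/2$ it follows from $-\cos\gamma+5(\sin\gamma-\frac12)>0$. Thus $\rho$ stays bounded away from zero.

As in circle stabilization [13], consider the squared distance from the target to the center of the desired turning circle,
$$E=\rho^2-2r_1\rho\sin\gamma+r_1^2,\qquad \frac{dE}{ds}=2\rho\cos\gamma\,(r_1\kappa_c-1).$$
On $I$, the derivative is nonpositive and vanishes only at $\gamma=\pi/2$. Since $E\ge(\rho-r_1)^2$, the range is bounded above, and LaSalle's principle proves the claim.

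For small $\eta>0$, the set of poses
$$\mathcal N=\{\gamma\in I,\ E<\eta^2,\ \delta>15\}$$
is open, forward invariant under $\kappa_c$, and contained in $\{\rho<r_2\}$.

*Step 2: changing the sense of circulation.* From $(\rho,\gamma)=(r_1,\pi/2)$, drive a left semicircle of radius $1$ and then a right semicircle of radius $r_1-1$. The range stays in $[r_1-2,r_1]$. The maneuver ends at $(\rho,\gamma)=(r_1,-\pi/2)$, with $\delta$ lowered by $\pi$. At that point
$$\frac{g(\gamma)}\rho=\frac2{r_1}<1,\qquad \frac{d\gamma}{ds}=\frac1{r_1-1}-\frac1{r_1}>0.$$
Prolong the second arc slightly, so that $\gamma>-\pi/2$ at its end. Denote the resulting curvature program by $\kappa_*(s)$, $0\le s\le\ell$.

By continuous dependence and invariance under shifts of $\delta$, we can fix $\eta>0$ and $\beta<1$ with the following property. Start anywhere in $\mathcal N$ and apply $\kappa_*$, replaced by arbitrary values in $[-1,1]$ on three intervals of length $\eta$. The motion stays in $\{0<\rho<r_2\}$ and ends with
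$$|\gamma|<\pi/2,\qquad \delta>11,\qquad g(\gamma)/\rho\le\beta. \tag{20}$$

Choose $\varepsilon$ with $(1+5\varepsilon)\beta<1$. Let $\kappa_p$ be a smooth saturation of (2) that is bounded by $1$ and leaves values of size at most $(1+5\varepsilon)\beta$ unchanged. At a pose satisfying (20) we have $z>0$. By Lemma 2, the saturation is therefore inactive along the ensuing path.

The strip $|\gamma|\le\pi/2$ is forward invariant for (3), since $\gamma'\le0$ at $\pi/2$ and $\gamma'\ge0$ at $-\pi/2$. Thus $\rho<r_2$ along this path. Its length exceeds $9$, because its heading goes from above $9$ to zero with $|\kappa|\le1$.

*Step 3: the feedback.* Put $V=\ell+2$ and set
$$\kappa=\begin{cases}\kappa_p,&v\le2,\\ \kappa_*(V-v),&2<v<V,\\ \kappa_c,&v\ge V.\end{cases}$$
Smooth the three jumps by convex interpolation on speed intervals of length $\eta$ inside $[2,V]$. Then $|\kappa|\le1$ everywhere.

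Choose smooth functions $\chi$ of the speed and $\zeta$ of the pose, both with values in $[0,1]$. Let $\chi=1$ for $v\le V$ and $\chi=0$ for $v\ge V+1$. Let $\zeta=0$ outside $\mathcal N$ and $\zeta=1$ on $\{\gamma\in I,\ E\le\eta^2/2,\ \delta\ge16\}$. Define
$$a_{\rm in}=\begin{cases}\rho/9-2v^2/\rho,&v\le1,\\ -v\,[\chi+(1-\chi)\zeta],&v\ge2,\end{cases}\qquad a_{\rm out}=M(V+2-v)(1+v^2),$$
with smooth convex interpolation of the two formulas for $a_{\rm in}$ on $1\le v\le2$. Choose $M>0$ so large that
$$\int_{-\infty}^{V+1}\frac{|v|\,dv}{M(V+2-v)(1+v^2)}<r-r_3. \tag{21}$$
Take $a=a_{\rm in}$ for $\rho\le r_2$ and $a=a_{\rm out}$ for $\rho\ge r_3$, again with smooth convex interpolation between them. This feedback is smooth, and $a>0$ at $v=0$.

*Step 4: convergence.* Let $\rho_0>r$. By (21), the car has $v\ge V+1$ before its range can fall to $r_3$. The speed is bounded above by $\max(v_0,V+2)$, and it remains at least $V+1$ until the pose enters $\mathcal N$.

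By Step 1, the pose does enter $\mathcal N$, and it stays there while $v\ge V$. If this stage lasted forever, then eventually $\zeta=1$ and $a=-v$, which is impossible. Hence $v$ reaches $V$ inside $\mathcal N$.

Now $dv/ds=-1$, so $V-v$ measures the distance subsequently traveled. The car executes Step 2 inside $\{\rho<r_2\}$ and reaches (20) at $v=2$.

For $1\le v\le2$ we have $a\le-1/3$. The speed therefore reaches $1$ within distance $9/2$, before the remaining path ends, and stays below $1$ afterward. From then on, $\bar w=v/\rho$ satisfies
$$\dot{\bar w}=\tfrac19-(2-\cos\gamma)\bar w^2,$$
so it stays between positive constants. Since $\dot\tau=\bar w$ and $H$ is bounded, $\nu$ grows at least linearly in time. Lemma 3 gives $|Y(t)|\to0$ exponentially.

Finally, fix a time at which $0<v<1$ and $\rho<r_2$. Solutions from nearby initial states satisfy the same inequalities at that time, so they too are in the last stage. The bounds for that stage are locally uniform, and hence so is the convergence. ∎

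**Remark 3.** The law in (b) establishes the threshold and is not intended as a practical maneuver. Some detour is unavoidable, however. By Theorem 2(ii), any law in this class that parks from $\{\rho>r\}$ with $r<4R$ makes even an aligned car, starting at rest at a range in $(r,4R)$, sweep a heading range of at least $\pi$.

## V. Parallel Parking as a Worst Case

For laws that are straight when aligned, the lower bound already appears when the car starts at rest, parallel to the target.

**Corollary 2.** *Let a non-stalling feedback be straight when aligned and park from $\{\rho=r\}$. Then some solution with $\rho_0=r$, $\theta_0=0$, $v_0=0$ and $0\le\delta_0\le\pi$ satisfies $\sup_t|\tan\phi(t)|>4L/r$.*

*Proof.* Use the family in the proof of Theorem 2(ii), with $\theta_0=v_0=0$. Since $\omega=0$ at $\mu=0$, some $\mu\in[0,\pi]$ has $\omega=\pi$. Let $P$ now denote the peak curvature of that solution. Then (19) gives $rP\ge4$.

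Equality would force $|\kappa|=P$ whenever $t>0$ and $\theta$ lies strictly between its extreme values. Because $\theta(0)=\theta(\infty)=0$, a nonzero extreme value is first attained at a finite time $t_*>0$. Continuity gives $|\kappa(t_*)|=P$. Then $\dot\theta(t_*)\ne0$, which is impossible at an interior extremum. ∎

The simulations in [1] use $L=4.5$ and start parallel to the target at range $1$. For every law covered by Corollary 2, including theirs, some parallel start at rest at that range requires $|\tan\phi|>18$. This is a wheel angle above $86.8^\circ$. With the same wheelbase and a $35^\circ$ steering limit, the radii in Theorem 3 are $4R\approx25.7$ and $2R\approx12.9$.

## VI. Conclusion

For locally Lipschitz static feedback with locally uniform convergence on the whole polar state space, the optimal constant in the curvature bound $B/\rho_0$ is $4$. Explicit smooth laws approach it while globally stabilizing the polar state. Under a steering limit, the infimal radius beyond which a non-stalling law can park every state is $4R$ if the law drives straight when aligned, and $2R$ without that requirement. We have not determined these radii for laws that may stall near the target, or when the steering is not allowed to depend on the speed and need not be straight when aligned.

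## References

[1] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates," arXiv:2607.26442, 2026.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[3] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robotics & Automation Magazine*, vol. 2, no. 1, 1995.

[4] G. Indiveri, "Kinematic time-invariant control of a 2D nonholonomic vehicle," in *Proc. IEEE Conference on Decision and Control*, 1999.

[5] J. J. Park and B. Kuipers, "A smooth control law for graceful motion of differential wheeled mobile robots in 2D environment," in *Proc. IEEE International Conference on Robotics and Automation*, 2011.

[6] M. Krstić, K. H. Kim, and V. Todorovski, "Half-global deadbeat parking for Dubins vehicle," arXiv:2509.25571, 2025.

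[7] V. Todorovski, Y. Wang, Z. Ren, J. Leung, and M. Krstić, "Global exponential stabilization of the unicycle tractor-trailer in polar coordinates," arXiv:2612.12263, 2026.

[8] Y. Qiao et al., "Curvature-constrained vector field for motion planning of nonholonomic robots," arXiv:2504.02852, 2025.

[9] Z. Xiao et al., "Finite-time curvature-constrained vector field for saturation-free motion planning of nonholonomic robots," arXiv:2607.17542, 2026.

[10] L. E. Dubins, "On plane curves with curvature," *Pacific Journal of Mathematics*, vol. 11, no. 2, 1961.

[11] N. C. Saldanha and P. Zühlke, "Components of spaces of curves with constrained curvature on flat surfaces," arXiv:1312.1675.

[12] J. Ayala, "On the topology of the spaces of curvature constrained plane curves," *Advances in Geometry*, vol. 17, 2017.

[13] M. I. El-Hawwary and M. Maggiore, "Global path following for the unicycle and other results," in *Proc. American Control Conference*, 2008.
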